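# On the Price of Not Knowing the Cap in Age of Information Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central entity schedules $M$ of $N$ users per slot over independent unreliable channels, and each user's age is capped at a common level $L$. We ask whether one policy can be near-optimal for all caps at once, and hence for all nonnegative nondecreasing concave age penalties. Let $n=N/M$, and let $\kappa$ bound the ratio of the best to the worst success probability. We determine the worst-case ratio to the optimum for three families of policies. For Whittle's index policy, it is infinite if the index is computed with a finite cap, and $\Theta(\min\{n,\kappa^{1/4}\})$ otherwise. For the best index that is strictly increasing in the age and ignores the other users' channels, it is $\Theta(n^{1/3})$ when $\kappa$ is unrestricted. For the best causal policy, it is $(1+o(1))\ln\omega/\ln\ln\omega$ as $\omega=\min\{n,\sqrt\kappa\}\to\infty$. All bounds are uniform in $M$ and need no recurrence assumption.

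## I. Introduction

Monitoring and control applications depend on fresh data, and the Age of Information (AoI) is the standard measure of freshness [2]. A basic problem is to decide which $M$ of $N$ users should transmit in each slot when channels are unreliable. Kadota et al. [3] studied $M=1$, where they solved the symmetric case and proposed Whittle's index for the asymmetric one.

Maatouk, Kriouile, Assaad and Ephremides [1] replaced the age $\Delta$ by $\min(\Delta,L)$ and computed the corresponding index. They established its optimality in the many-users regime, locally and, under a recurrence assumption, globally. That assumption was later removed for two classes of users under a condition on $M/N$ [4]. For general restless bandits, convergence rates [5] and policies that need no global attractor [6] are now known. Indices for general age penalties were derived in [7].

In these works the penalty is fixed before the policy is designed. The cap of [1] is introduced for analytical convenience, but it also expresses a preference. A small cap tells the scheduler to abandon weak users, while a large cap may tell it to spend most of the channels on them. The right value is rarely known, and applications that read the same updates may disagree about it. We therefore ask: *how much must be lost by a scheduler that does not know the cap?*

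To our knowledge, simultaneous guarantees for many penalties in multi-user age scheduling exist only for symmetric systems. The closest result is that of Sun, Uysal-Biyikoglu and Kompella [8], where serving the oldest flow at a single exponential server is optimal for every symmetric nondecreasing penalty. Tripathi and Modiano [9] consider unknown penalties, but learn them from cost feedback. In network design, Goel and Estrin [10] asked for one tree that is good for all concave costs, and Goel and Post [11] showed that a constant ratio is achievable. We borrow two ideas from them: the reduction to the functions $\min(\cdot,L)$, and the choice of a few caps at geometrically spaced cost levels. For age scheduling, no constant ratio turns out to be possible. Our contributions are the following.

- First, we find the worst-case ratio of Whittle's index policy. It is infinite for the capped index of [1], and $\Theta(\min\{n,\kappa^{1/4}\})$ for the uncapped one.
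- Second, we consider all indices that are strictly increasing in a user's age and otherwise depend only on its own channel and on $N,M$. Over unrestricted channels, none beats the order $n^{1/3}$, and a clipped Whittle index attains it.
- Third, we show that the best causal policy has worst-case ratio $(1+o(1))\ln\omega/\ln\ln\omega$. Over networks of any size with $K$ classes, the worst case is exactly $K$.

Section II gives the model. Sections III, IV and V treat Whittle's index, general indices and general policies. Section VI concludes, and the proofs are in the appendices.

## II. System Model

### A. Network description

There are $N$ users, and at most $M<N$ of them transmit in each slot $t=0,1,\dots$. We put $n=N/M$ and write $a_i(t)=1$ if user $i$ is scheduled, and $a_i(t)=0$ otherwise. A transmission of user $i$ succeeds with probability $p_i\in(0,1)$, independently of the past and of the other transmissions. Users with the same $p_i$ form a *class*, and $p_{\max}/p_{\min}$ is the *spread* of the network. Policies are causal, may be randomized, and know the $p_i$.

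### B. Age metrics

The age starts at $\Delta_i(0)=1$. It returns to $1$ after a success and otherwise grows by one. For a process $X$, put $\langle X\rangle_T=\frac1T\sum_{t<T}\mathbb E X(t)$. The cost of a policy $\pi$ under the cap $L\in\{1,2,\dots,\infty\}$ is
$$C_L(\pi)=\limsup_{T\to\infty}\sum_i\langle\min(\Delta_i,L)\rangle_T .$$

For finite $L$, let $C_L^*=\inf_\pi C_L(\pi)$. This is a finite Markov decision process. Hence some deterministic stationary policy attains $C^*_L$, and no policy does better even with $\liminf$ in place of $\limsup$ [12, Sec. 9.1]. We put $C_\infty^*=\sup_{L<\infty}C_L^*$, which is a lower bound on the uncapped cost of every policy.

### C. Problem formulation

We measure a policy by
$$R(\pi)=\sup_{1\le L\le\infty}\frac{C_L(\pi)}{C_L^*}.$$

**Proposition 1.** *Let $f:\{0,1,\dots\}\to[0,\infty)$ be nondecreasing and concave. If $R(\pi)<\infty$, then $\limsup_T\sum_i\langle f(\Delta_i)\rangle_T$ under $\pi$ is at most $R(\pi)$ times its value under any other policy.*

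*Proof:* See Appendix A.

All our lower bounds use finite caps, which are penalties of this kind. The theorems below therefore also hold when $R$ is replaced by the worst ratio over all such $f$.

## III. Whittle's Index

### A. Structural results

Sums over $j<L$ start at $j=0$. Let $m_i(L)=\sum_{j<L}(1-p_i)^j$. Part (b) of the next lemma adapts to the capped age the lower bound and the randomized policies of [3].

**Lemma 1.**

*(a) Under every policy, $p_i\langle a_i\Delta_i\rangle_T\le1$ for all $i$ and $T$.*

*(b) Every policy $\pi$ has a rate vector $r\in[0,1]^N$, with $\sum_ir_i\le M$, such that for all $L$*
$$C_L(\pi)\ge\sum_i\sum_{j<L}(1-jp_ir_i)^+\ge\frac12\sum_i\min\Big\{L,\frac1{p_ir_i}\Big\}.\tag{1}$$
*Conversely, for every $r\in[0,1]^N$ with $\sum_ir_i\le M$, some randomized policy has $\Pr(\Delta_i(t)>j)\le(1-p_ir_i)^j$, and thus $\mathbb E\Delta_i(t)\le1/(p_ir_i)$. In particular, $C^*_\infty<\infty$.*

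*(c) For $\ell\le L$, we have $C_L^*\ge C_\ell^*+\sum_i(m_i(L)-m_i(\ell))$. Moreover, $C_L^*\ge\sum_im_i(L)\ge\frac12\sum_i\min\{L,1/p_i\}$.*

*(d) For each $L$ there is a set $G$ of users such that, with $s=N-|G|$ and $A=\sum_{i\in G}p_i^{-1/2}$,*
$$sL+A^2/M\le2C_L^*.\tag{2}$$
*For $L=\infty$, we have $s=0$ and read $sL$ as $0$.*

*Proof:* See Appendix B.

**Definition 1.** A *local index* is a real function $I(p,d)$ that is strictly increasing in the age $d$. It may depend on $N$ and $M$, but not on the other users' channels. Its policy schedules the $M$ users with the largest $I(p_i,\Delta_i(t))$, with any rule for ties.

The next lemma shows that under such a policy one group of users can hold back another, whichever other users are present.

**Lemma 2 (Blocking).** *Let $\pi$ be the policy of a local index $I$. Let $H$ and $V$ be disjoint sets of users with success probabilities $p_H$ and $p_V$. Suppose that the positive integers $\ell_H,\ell_V$ satisfy*
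$$I(p_H,\ell_H)\ge I(p_V,\ell_V),\qquad 1\le p_H\ell_H\le\frac{|H|}{10M},\qquad\Big\lceil\frac{\ell_V}{\ell_H}\Big\rceil\le\frac{e^{|H|/2}}2 .$$
*Then $C_{\ell_V}(\pi)\ge|V|\ell_V/8$.*

*Proof:* See Appendix C.

When $\ell_V\le\ell_H$, the third condition follows from the second.

### B. Worst-case ratio

For a design cap $L_0$, the Whittle index of [1] at capped age $d\le L_0$ is
$$W_{L_0}(p,d)=\frac{pd(d-1)}2+d-d(1-p)^{L_0-d}.$$
It is nondecreasing in $d$ [1, Appendix E]. The uncapped index $W(p,d)=pd(d-1)/2+d$ is a local index.

**Theorem 1.** *Let $M<N$ and $\kappa\ge1$.*

*(a) For every finite $L_0\ge2$, the policy of $W_{L_0}$ has $R=\infty$ on some two-class network.*

*(b) The policy of $W$ has $R\le10\min\{n,\kappa^{1/4}\}$ on every network of spread at most $\kappa$. On some such network with at most two classes, it has $R\ge c\min\{n,\kappa^{1/4}\}$, where $c>0$ is an absolute constant.*

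*Proof:* See Appendix D.

## IV. Optimal Index Policies

The uncapped index fails because a minority of very weak users can occupy all the channels. We correct it in two ways: a user has low priority until it has waited $n^{1/3}/p_i$ slots, and it has top priority once it has waited $144n/p_i$ slots.

**Algorithm 1 (Clipped Whittle index policy).** Let $b=n^{1/3}$ and $B=144n$. In each slot:

1. Compute $x_i=p_i\Delta_i(t)$. Put user $i$ in tier 0 if $x_i<b$, in tier 1 if $b\le x_i<B$, and in tier 2 if $x_i\ge B$.
2. Rank higher tiers first. Within tiers 0 and 1, rank by decreasing $W(p_i,\Delta_i(t))$. Within tier 2, rank by decreasing $x_i$.
3. Schedule the first $M$ users.

This is the policy of a local index: add to the tier number the value $z/(1+z)$, where $z$ is the ranking value.

**Theorem 2.** *Let $M<N$.*

*(a) Algorithm 1 has $R\le74\,n^{1/3}$ on every network.*

*(b) For every local index, there is a network with at most three classes and spread at most $n^3$ on which its policy has $R\ge c\,n^{1/3}$, where $c>0$ is an absolute constant.*

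*Proof:* See Appendix E.

## V. Optimal General Policies

### A. Interleaving

To *interleave* policies $\pi_1,\dots,\pi_J$, give to $\pi_j$ the slots $t\equiv j-1 \pmod J$. Each $\pi_j$ runs on its own virtual ages $\Delta_i^{(j)}$, which start at $1$ and take into account only its own slots and successes. Then
$$\Delta_i(t)\le J\min_j\Delta_i^{(j)}(t).\tag{3}$$
To see this, suppose $\pi_j$ has had $\tau$ slots before $t$, so that $t\le\tau J+j-1$. If its last success for user $i$ was in slot $uJ+j-1$, the virtual age is $\tau-u$ and the true age is at most $J(\tau-u)$. If there was no such success, the virtual age is $\tau+1$ and the true age is at most $t+1\le J(\tau+1)$.

A few well-chosen caps cover all caps up to a certain level. One more component, which serves the users that are still neglected at that level, covers all larger caps.

**Algorithm 2 (Interleaved caps).** Fix an integer $J\ge4$.

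1. For $1\le j\le J-1$, let $L_j$ be the smallest $L$ with $C_L^*\le NLJ^{-j}$. Let $\pi_j$ be a stationary optimal policy for the cap $L_j$.
2. Let $\theta_i=\lim_T\langle\mathbf 1\{\Delta_i\ge L_{J-1}\}\rangle_T$ under $\pi_{J-1}$, and let $\sigma=\sum_i\theta_i$.
3. Let $\pi_J$ be the randomized policy of Lemma 1(b) with $r_i=\min\{1,M\theta_i/\sigma\}$.
4. Interleave $\pi_1,\dots,\pi_J$.

Each $L_j$ is finite because $C_\infty^*<\infty$. The limits $\theta_i$ exist because the capped ages form a finite Markov chain, and they are positive because $p_i<1$.

### B. Optimality results

For $\kappa\in[1,\infty]$, let $P(N,M,\kappa)$ be the supremum of $\inf_\pi R(\pi)$ over networks of spread at most $\kappa$. Put $\omega=\min\{n,\sqrt\kappa\}$.

**Theorem 3.** *If $J\ge4$ and $J^{J-2}\ge\omega$, then Algorithm 2 has $R\le J+8$ on every network of spread at most $\kappa$. Moreover, as $\omega\to\infty$, uniformly in $N$, $M$ and $\kappa$,*
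$$P(N,M,\kappa)=(1+o(1))\frac{\ln\omega}{\ln\ln\omega}.$$

*Proof:* See Appendix F.

When the number of classes is fixed, as in [1], the answer is exact.

**Theorem 4.** *Fix $M$ and $K$. The supremum of $\inf_\pi R(\pi)$ over all $N$ and all networks with $K$ classes equals $K$.*

*Proof:* See Appendix G.

**Remark 1.** Algorithm 2 calls exactly optimal policies, and we do not claim that it is computationally efficient. By Lemma 1(b), however, the randomized policy with the same rates needs no feedback and has $R\le2(J+8)$.

## VI. Conclusion

We have measured what it costs to schedule without knowing the age cap. With unrestricted channels, the worst-case loss has order $N/M$ for the uncapped Whittle index and $(N/M)^{1/3}$ for the best local index. For the best policy it is asymptotic to $\ln(N/M)/\ln\ln(N/M)$. Large losses require both scarce channels and widely spread success probabilities. If either $N/M$ or the spread is bounded, the uncapped Whittle index is within a constant factor of the optimum for all caps at once.

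## Appendix A: Proof of Proposition 1

The increments $g_L=f(L)-f(L-1)$ are nonnegative and nonincreasing. Put $\mu_L=g_L-g_{L+1}+f(0)\mathbf 1\{L=1\}$ and $\mu_\infty=\lim_L g_L$. These weights are nonnegative and summable, and $f(d)=\sum_{1\le L\le\infty}\mu_L\min(d,L)$ for $d\ge1$.

Under $\pi$, the averages $\langle\Delta_i\rangle_T$ are bounded in $T$. The reverse Fatou lemma therefore bounds the cost of $\pi$ by $\sum\mu_LC_L(\pi)\le R(\pi)\sum\mu_LC_L^*$. By Fatou's lemma, every policy costs at least $\sum\mu_LC_L^*$. ∎

## Appendix B: Proof of Lemma 1

(a) We have $\mathbb E[\Delta_i(t+1)-\Delta_i(t)]=1-p_i\mathbb E[a_i(t)\Delta_i(t)]$. Sum over $t<T$ and use $\Delta_i(T)\ge\Delta_i(0)$.

(b) Take a sequence of horizons along which every $\langle a_i\rangle_T$ converges, and call the limits $r_i$. For $t\ge j$, the event $\Delta_i(t)\le j$ requires a success in the preceding $j$ slots. Hence
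$$\langle\mathbf 1\{\Delta_i\le j\}\rangle_T\le jp_i\langle a_i\rangle_T+j/T.$$
Since $\min(\Delta,L)=\sum_{j<L}\mathbf 1\{\Delta>j\}$, the first inequality in (1) follows. The second follows from
$$\sum_{j<L}(1-ju)^+\ge\int_0^L(1-zu)^+dz\ge\tfrac12\min\{L,1/u\}.\tag{4}$$

For the converse, the polytope $\{r\in[0,1]^N:\sum r_i\le M\}$ has $0$–$1$ vertices. So $r$ is the vector of marginals of a random set of at most $M$ users. Draw such a set independently in every slot.

(c) Under every policy, $\Pr(\Delta_i(t)>j)\ge(1-p_i)^j$ for $t\ge j$. Summing over $\ell\le j<L$ gives the first claim for finite $L$, and a limit gives $L=\infty$. For the second claim, take $\ell=1$, then use $(1-p_i)^j\ge(1-jp_i)^+$ and (4).

(d) For finite $L$, apply (1) to an optimal policy and let $G=\{i:p_ir_iL>1\}$. By the Cauchy–Schwarz inequality, $\sum_{i\in G}1/(p_ir_i)\ge A^2/M$, which gives (2). If $L>2C_\infty^*$, then (2) forces $s=0$. This proves the case $L=\infty$. ∎

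## Appendix C: Proof of Lemma 2

Let $h=|H|$. Call a slot *open* if fewer than $M$ users of $H$ have age at least $\ell_H$. In a slot that is not open, a user of $V$ with age below $\ell_V$ is strictly outranked by $M$ users, so it is not scheduled.

Consider a block of $\ell_H$ consecutive slots that starts after time $\ell_H$. If one of these slots is open, then more than $h-M\ge0.9h$ users of $H$ succeed during the block or the $\ell_H$ slots before it. Let $X$ count the successes of $H$ in these $2\ell_H$ slots. There are at most $M$ attempts per slot, so conditioning slot by slot gives
$$\mathbb Ee^X\le(1+(e-1)p_H)^{2M\ell_H}\le e^{0.2(e-1)h}.$$
Therefore $\Pr(X\ge0.9h)\le e^{-h/2}$. By a union bound over blocks, any window of $\ell_V$ slots that starts after time $\ell_H$ has no open slot with probability at least $1/2$.

In such a window, each user of $V$ succeeds at most once. Its ages thus form at most two increasing runs, of lengths $u$ and $\ell_V-u$. Its capped ages sum to at least $u^2/2+(\ell_V-u)^2/2\ge\ell_V^2/4$. Averaging over consecutive windows proves the lemma. ∎

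## Appendix D: Proof of Theorem 1

*1) Finite design cap.* Give $M$ users the probability $1/2$. Their index is always at least $W_{L_0}(1/2,1)\ge1/2$. Give the other users a probability $p<L_0^{-2}$. Their index is at most $W_{L_0}(p,L_0)=pL_0(L_0-1)/2<1/2$, so they are never scheduled. Thus $C_L(\pi)\ge L$ for every $L$, while $C_L^*$ is bounded.

*2) Upper bound for $W$.* Put $y_i=\sqrt{p_i}\,\Delta_i$. Since $y_i^2\le2W(p_i,\Delta_i)\le(y_i+p_i^{-1/2})^2$,
$$W(p_i,\Delta_i)\le W(p_j,\Delta_j)\ \Longrightarrow\ y_i\le y_j+p_j^{-1/2}.\tag{5}$$

Fix $L$, write $C=C_L^*$, and take $G,s,A$ from Lemma 1(d). The users outside $G$ cost at most $sL$. By Lemma 1(a) and (c), under any policy the cost incurred by users while they are scheduled is
$$\sum_i\langle a_i\min(\Delta_i,L)\rangle_T\le\sum_i\min\{L,1/p_i\}\le2C.\tag{6}$$
It remains to bound the cost of the idle users of $G$. We use $\Delta_i=y_ip_i^{-1/2}$, together with $\langle a_jy_j\rangle_T\le p_j^{-1/2}$ from Lemma 1(a).

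If $s>M/2$, then $C_L(\pi)\le NL\le2nsL\le4nC$. Otherwise, at least $M/2$ scheduled users lie in $G$. By (5), each idle user then has
$$y_i\le\frac2M\sum_{j\in G}a_j\big(y_j+p_j^{-1/2}\big).$$
So the idle users of $G$ cost at most $4A^2/M$, and $C_L(\pi)\le2C+sL+4A^2/M\le10C$. Hence $R\le10n$.

Similarly, if $s\ge N/(2\kappa^{1/4})$, then $C_L(\pi)\le NL\le4\kappa^{1/4}C$. Otherwise $|G|\ge N/2$, and
$$A':=\sum_{i=1}^Np_i^{-1/2}\le A\Big(1+\frac{s\sqrt\kappa}{|G|}\Big)\le2\kappa^{1/4}A.$$
Averaging (5) over all $M$ scheduled users shows that the idle users of $G$ cost at most $2AA'/M$. Hence $C_L(\pi)\le2C+sL+4\kappa^{1/4}A^2/M\le10\kappa^{1/4}C$.

*3) Lower bound for $W$.* Let $b=\lfloor\min\{n/20,\kappa^{1/4}\}\rfloor$. If $b<2$, the bound $R\ge1$ suffices. Otherwise let $x=\lfloor n/(20b)\rfloor$, so that $x\ge1$ and $x\ge n/(40b)$. Let $H$ consist of $10Mx\le N/(2b)$ users, let $V$ be the rest, and set
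$$p_H=\frac1{2b^4},\qquad\ell_H=2xb^4,\qquad p_V=\frac12,\qquad\ell_V=xb^2 .$$
The spread is $b^4\le\kappa$. We have $W(p_H,\ell_H)\ge p_H\ell_H^2/2=\ell_V^2\ge W(p_V,\ell_V)$. Lemma 2 gives $C_{\ell_V}(\pi)\ge N\ell_V/16$.

For comparison, ignore $H$ and serve each user of $V$ at random with rate $1/n$. Since $n\le40\ell_V/b$,
$$C^*_{\ell_V}\le\frac{N\ell_V}{2b}+2nN\le\frac{81N\ell_V}b.$$
Therefore $R\ge b/1296$. ∎

## Appendix E: Proof of Theorem 2

*1) Upper bound.* Fix $L$ and $T$. Keep the notation $C,G,s,A,y_i$ of Appendix D, and let $\Phi=\sum_i\langle\min(\Delta_i,L)\rangle_T$, which is finite. The users outside $G$ contribute at most $sL$ to $\Phi$. Scheduled users contribute at most $2C$ by (6). Users in tier 0 contribute at most $\sum_i\min\{L,b/p_i\}\le2bC$.

Now let $i\in G$ be idle in slot $t$, with $x_i\ge b$. Every scheduled user $j$ then has $x_j\ge b$. We say that $j$ has

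- type 1 if $j\notin G$;
- type 2 if $j\in G$ and $y_j\ge y_i/2$;
- type 3 if $j\in G$ and $y_j<y_i/2$.

Some type has at least $M/3$ members. We charge the cost of $i$ in slot $t$ to such a type, and bound the three charges.

*Type 1.* This type does not occur when $L=\infty$. Every scheduled $j$ has $x_j\ge(b/B)x_i$. Indeed, if $x_i<B$ this follows from $x_j\ge b$, and if $x_i\ge B$ then $x_j\ge x_i$. Hence $x_i\le(B/b)Z$, where $Z=\frac3M\sum_{j\notin G}a_jx_j$. Lemma 1(a) gives $\langle Z\rangle_T\le3s/M$.

Use $\min(\Delta_i,L)\le\sqrt{Lx_i/p_i}$, sum over $i\in G$, and apply Jensen's inequality. The charge is at most
$$A\sqrt{\frac{3BsL}{bM}}=\sqrt{\frac{3B}b}\sqrt{sL\cdot\frac{A^2}M}\le\sqrt{432}\,bC\le21bC,$$
where we used (2) and $n=b^3$.

*Type 2.* Here $y_i\le\frac6M\sum_{j\in G}a_jy_j$. By Lemma 1(a), the charge is at most $6A^2/M$.

*Type 3.* A user $j$ of this type is in tier 2. Otherwise $i$ and $j$ would both be in tier 1, and (5) with $x_j\ge1$ would give $y_i\le2y_j$. It follows that $x_j\ge x_i$. Since $\Delta=y^2/x$, we obtain
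$$B/p_j\le\Delta_j<\Delta_i.\tag{7}$$

For $D\in\{2,4,8,\dots\}$, let $U_D(t)$ count the scheduled users $j$ with $x_j\ge B$ and $B/p_j<2D$. Successes of $j$ that occur in tier 2 are at least $B/p_j$ slots apart. So at most $1+Dp_j/B$ of them fall in any $D$ consecutive slots. Conditionally on the past, the expected number of tier-2 attempts of $j$ in these slots is thus at most $1/p_j+D/B$. This is at most $3D/B$ when $B/p_j<2D$. Therefore, for every $u$,
$$\mathbb E\Big[\sum_{t=u}^{u+D-1}U_D(t)\,\Big|\,\text{history before slot }u\Big]\le\frac{3ND}B.\tag{8}$$

Suppose that slot $t$ of user $i$ is charged to type 3, and choose $D$ with $D\le\Delta_i(t)<2D$. By (7), $D\ge2$ and $U_D(t)\ge M/3$. Also, $\Delta_i(u)=D$ for some $u\in(t-D,t]$. By (8), the expected total charge of user $i$ over $t<T$ is at most
$$\frac{9n}B\sum_D D\min(2D,L)\sum_{u<T}\Pr(\Delta_i(u)=D).\tag{9}$$

Each $u$ with $\Delta_i(u)=D$ ends a run of $D/2$ slots with ages $D/2+1,\dots,D$. These runs are disjoint for distinct pairs $(u,D)$, and each costs at least $D\min(2D,L)/8$. So (9) is at most $72n/B=1/2$ times the expected total cost of user $i$ over $t<T$. The type 3 charge is thus at most $\Phi/2$.

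Adding all contributions and using (2),
$$\Phi\le\tfrac12\Phi+sL+6A^2/M+(2+23b)C\le\tfrac12\Phi+(14+23b)C.$$
Since $b\ge1$, this gives $\Phi\le74bC$ for all $T$ and $L$.

*2) Lower bound.* Now let $b=\lfloor(n/20)^{1/3}\rfloor$. We may assume $b\ge2$, so that $20b^3\le n\le160b^3$. We compare two values of the index.

*Case $I(b^{-2},b^5)\ge I(b^{-8},b^9)$.* Let $H$ consist of $N-M$ users with $p_H=b^{-2}$, and $V$ of $M$ users with $p_V=b^{-8}$. Lemma 2 applies with $\ell_H=b^5$ and $\ell_V=b^9$, because $|H|\ge10Mb^3$ and $b^4\le e^{5b^3}/2$. It gives $C_{\ell_V}(\pi)\ge Mb^9/8$. Random service with rate $1/2$ in $V$ and $1/(2n)$ in $H$ gives
$$C_{\ell_V}^*\le2Mb^8+2Mn^2b^2=O(Mb^8).$$

*Case $I(b^{-8},b^9)\ge I(b^{-2},b^5)$.* Let $H$ consist of $10Mb$ users with $p_H=b^{-8}$, and $V$ of $Mb^2$ users with $p_V=b^{-2}$. Give all remaining users the probability $1/2$. Lemma 2 with $\ell_H=b^9$ and $\ell_V=b^5$ gives $C_{\ell_V}(\pi)\ge Mb^7/8$. For comparison, ignore $H$, and use rate $1/(2b^2)$ in $V$ and $1/(2n)$ for the remaining users. This gives
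$$C_{\ell_V}^*\le10Mb^6+2Mb^6+4Mn^2=O(Mb^6).$$

In both cases $R=\Omega(b)$, and the spread is at most $b^8\le n^3$. ∎

## Appendix F: Proof of Theorem 3

*1) Upper bound.* Let $\pi$ be Algorithm 2 and put $\ell=L_{J-1}$. Every virtual slot after the first lasts $J$ real slots. Long-run averages of the virtual ages are therefore those of the corresponding component. We distinguish three ranges of caps.

If $L<L_1$, then $C_L(\pi)\le NL<JC_L^*$.

If $L_j\le L<L_{j+1}$ with $j\le J-2$, then $C_L^*>NLJ^{-j-1}$. For every $d$, we have $\min(Jd,L)\le\max\{J,L/L_j\}\min(d,L_j)$. With (3), this gives
$$C_L(\pi)\le\max\{JC_{L_j}^*,\,NLJ^{-j}\}\le JC_L^*.$$

Finally, let $\ell\le L\le\infty$. The virtual ages $d=\Delta_i^{(J-1)}(t)$ and $d'=\Delta_i^{(J)}(t)$ are independent. By (3),
$$\min(\Delta_i,L)\le J\Big[\min(d,\ell)+\mathbf 1\{d\ge\ell\}\sum_{\ell\le j<L}\mathbf 1\{d'>j\}\Big].$$
Consequently,
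$$C_L(\pi)\le J\Big[C_\ell^*+\sum_i\theta_i\sum_{\ell\le j<L}(1-p_ir_i)^j\Big].$$
If $r_i=1$, the $i$th term is at most $m_i(L)-m_i(\ell)$. If $r_i<1$, then $\theta_i=\sigma r_i/M$, and the term is at most
$$\frac\sigma M\cdot\frac{1-(1-p_ir_i)^L}{p_i}\le\frac\sigma M m_i(L).$$
We also have $\sigma\le C_\ell^*/\ell\le NJ^{1-J}$. Lemma 1(c) now gives
$$C_L(\pi)\le J(C_L^*+E),\qquad E=nJ^{1-J}\sum_im_i(L).$$

It remains to show that $E\le8C_L^*/J$. If $\omega=n$, then $nJ^{1-J}\le1/J$, and Lemma 1(c) gives $E\le C_L^*/J$.

If $\omega=\sqrt\kappa$, put $\varepsilon=\sqrt\kappa J^{1-J}\le1/J\le1/4$. Take $G,s,A$ from Lemma 1(d) for the cap $\ell$. Then $s\le2NJ^{1-J}\le N/2$. Hence $A\ge N/(2\sqrt{p_{\max}})$, and so $N/\sqrt{p_{\min}}\le2\sqrt\kappa A$. It follows that
$$\sum_ip_i^{-1/2}\le A+\frac s{\sqrt{p_{\min}}}\le(1+4\varepsilon)A\le2A.$$
Using $m_i(L)\le1/p_i$, we conclude that
$$E\le\frac{J^{1-J}}M\cdot\frac N{\sqrt{p_{\min}}}\sum_ip_i^{-1/2}\le\frac{4\varepsilon A^2}M\le\frac8JC_\ell^*\le\frac8JC_L^*.$$

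Thus $R(\pi)\le J+8$. The smallest admissible $J$ is $(1+o(1))\ln\omega/\ln\ln\omega$.

*2) Lower bound.* We build networks in which each of $K$ classes needs almost all the channels under some cap.

**Lemma 3.** *Let $K\ge1$ and $\nu\ge b\ge2$ be integers, and let $0<\delta<1/2$. For $0\le k\le K$, put $n_k=\nu b^{K-k}$ and give class $k$ the success probability $p_k=\frac12(\delta/b)^{2k}$. Suppose that class $k\ge1$ has $Mn_k$ users, and that class $0$ has between $0$ and $2Mn_0$ users. Then, for every policy $\pi$, some finite $L$ satisfies*
$$\frac{C_L(\pi)}{C^*_L}\ge K\Big[\frac{1+1/b}{1-2\delta}+16\delta+\frac{4K}{b-1}\Big]^{-1}.$$

*Proof:* Put $c_k=Mn_k^2/p_k$, so that $c_{k-j}=\delta^{2j}c_k$. Under $\pi$, some class $k\ge1$ has total rate at most $M/K$. Let $L=\lceil Kn_k/p_k\rceil$. By (1), the convexity of $r\mapsto(1-jp_kr)^+$, and (4),
$$C_L(\pi)\ge Mn_k\sum_{j<L}\Big(1-\frac{jp_k}{Kn_k}\Big)^+\ge\frac{Kc_k}2.$$

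To bound $C_L^*$, assign the slots independently at random. A slot goes to class $k$ with probability $1-2\delta$, and to class $k-j$ with probability $\delta^j$ for $1\le j\le k$. Otherwise it is unused. The costs are as follows.

- The classes above $k$ are never served. They have at most $Mn_k/(b-1)$ users, so they cost at most $2Kc_k/(b-1)$.
- In its slots, class $k-j$ schedules $M$ of its users uniformly at random, or all of them if it has fewer. It costs at most $4\delta^{-j}c_{k-j}=4\delta^jc_k$, where the factor $4$ covers class $0$. These classes together cost at most $8\delta c_k$.
- Class $k$ is split into $M$ groups of $n_k$ users. The users of a group take turns, each until it succeeds. The time $X$ between two successes of a user is then a sum of $n_k$ independent geometric variables with parameter $\tilde p=(1-2\delta)p_k$. By renewal–reward, the user's average age is $\mathbb E[X(X+1)]/(2\mathbb EX)=(n_k+1)/(2\tilde p)$. So class $k$ costs at most $c_k(1+1/b)/(2(1-2\delta))$.

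Dividing $Kc_k/2$ by the sum of these three costs proves the lemma. ∎

For large $\omega$, choose
$$b=\lceil\ln\omega\rceil,\qquad\delta=\frac1{\ln\ln\omega},\qquad K=\Big\lfloor\frac{\ln\omega}{\ln(b/\delta)}\Big\rfloor-1,\qquad\nu=\Big\lfloor\frac n{b^K}\Big\rfloor .$$
Then $(b/\delta)^{K+1}\le\omega$. Hence $\nu\ge b$, and the spread is at most $(b/\delta)^{2K}\le\kappa$. Also, $\sum_{k\ge1}n_k\le n_0\le n\le2n_0$, so the users left over fit in class $0$.

As $\omega\to\infty$, we have $K=(1+o(1))\ln\omega/\ln\ln\omega$, $K/b\to0$ and $\delta\to0$. Lemma 3 therefore gives the matching lower bound. ∎

## Appendix G: Proof of Theorem 4

For the lower bound, apply Lemma 3 with class $0$ empty and $\nu=b$. Then let $b\to\infty$ and $\delta\to0$.

The upper bound uses the optimality of oldest-first service within one class. This fact is due to [3], [8] for one channel, and we include the argument for $M$ channels. Consider a class of $N'$ users with probability $p$, and let $F_j(t)$ be the number of them with age at most $j$. Then $F_0=0$, and conditionally on the past and on the current decision,
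$$F_{j+1}(t+1)=F_j(t)+\mathrm{Bin}(h,p),\qquad h\le\min\{M,N'-F_j(t)\},$$
where $h$ counts the scheduled users of the class with age above $j$. If the class has all $M$ channels and serves its oldest users, this bound on $h$ is attained for every $j$.

The law of $u+\mathrm{Bin}(\min\{M,N'-u\},p)$ is stochastically nondecreasing in $u$. By induction on $t$, oldest-first service stochastically maximizes every $F_j(t)$. It therefore minimizes the expected capped cost $\sum_{j<L}\mathbb E[N'-F_j(t)]$ for all $t$ and $L$.

Let $C_L^{(k)}$ be the long-run cost of class $k$ under this rule. Under it, the law of $F_j(t)$ does not depend on $t$ once $t\ge j$, and $F_j(t)=N'$ for $t<j$. So $C^{(k)}_\infty=\sup_{L<\infty}C_L^{(k)}$, and $C_L^*\ge\sum_kC_L^{(k)}$ for all $L\le\infty$.

Now interleave the $K$ oldest-first policies, one for each class. By (3), the resulting policy has $C_L(\pi)\le K\sum_kC_L^{(k)}\le KC_L^*$ for every $L$. ∎
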